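# Low Rank Experts Are Hard for Forgetful Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the losses of $N$ experts span an unknown subspace of small dimension $d$, regret independent of $N$ is possible, and on i.i.d. data Follow the Leader attains it. We study what a learner must remember to attain it against an adversary. A learner that uses only cumulative losses, such as Follow the Regularized Leader with any regularizer fixed in advance, has regret $(1-o(1))\sqrt{2T\ln N}$ already at rank two. This is the rate for unrestricted losses, leading constant included. Knowing the entire histogram of each expert's losses does not improve the order. If the learner keeps the cumulative losses and the last $w$ loss vectors, its optimal regret at every fixed rank $d\ge6$ is $\Theta(\min\{\sqrt{T\ln N},\,T/\sqrt w\})$. Finally, a learner that tells experts apart by past rounds of its own choosing needs $\Theta(d)$ such rounds.

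## 1 Introduction

In prediction with expert advice, a learner distributes its weight over $N$ experts in each of $T$ rounds and competes with the best expert in hindsight. For losses in $[-1,1]$, Hedge guarantees regret $\sqrt{2T\ln N}$, which is asymptotically optimal (Cesa-Bianchi and Lugosi, 2006). Hazan, Koren, Livni and Mansour (2016) showed that the dependence on $N$ disappears if the loss matrix has low rank. At rank $d$, regret $O(d\sqrt T)$ is achievable even though the subspace of the losses is unknown.

Their stochastic and adversarial algorithms are very different. On i.i.d. losses it suffices to follow the leader, a rule that sees only cumulative losses and never notices the rank. Their adversarial algorithm stores a basis of the observed subspace and builds a regularizer from it. They ask whether an online learner can benefit from the geometry implicitly, as empirical risk minimization does, and they rule out one candidate, AdaGrad.

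We give a negative answer for three broad families of learners, with matching upper bounds.

The first family treats the experts' records separately. Such a learner may apply any function to the $N$ cumulative losses, or even to the $N$ histograms of past losses. We show that rank two is as hard for these learners as full rank, while rank one is easy. In particular, no regularizer or perturbation chosen before the game can exploit low rank.

The second family also keeps the last $w$ loss vectors, from which it can read off the recent subspace. One might expect a window somewhat longer than $d$ to suffice. We show that it does not. Up to constants at fixed rank, the best such learner either ignores the window and runs Hedge, or ignores the cumulative losses and restarts a low rank algorithm every $w$ rounds. Regret $O(\sqrt T)$ for all $N$ therefore requires a window of length $\Omega(T)$.

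The third family may use the whole history to tune itself and to select $k$ past rounds. It must give equal weight to experts who have the same histogram and agree on those rounds. The algorithm of Hazan et al. belongs to this family with $k=d$. We show that with $k\le(d-2)/4$ and many experts, the benefit of low rank is lost.

The obstacle in all three proofs is that a low rank adversary cannot keep introducing fresh randomness in new directions. Our adversaries instead repeat a short pattern. The pattern is evident from the full history, but the learner cannot profit from it using the information it has kept.

### 1.1 Related Work

Koren and Livni (2017) improved the low rank upper bound to $O(\sqrt{dT\log T})$. Their algorithm uses the matrix $\sum_s\ell_s\ell_s^{\mathsf T}$, and our first theorem shows that its diagonal would not be enough. Supervised, approximate and other structured variants were studied by Foster, Rakhlin and Sridharan (2017), Cohen and Mannor (2017), and Barman, Gopalan and Saha (2018).

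**Lower bounds for families of algorithms.** The closest earlier result is that of Gravin, Peres and Sivan (2017). They prove the sharp lower bound for Hedge with a fixed learning rate, and two thirds of it for time-varying rates. They combine two simple loss patterns, an oscillation and a steady drift, and we use the same two ingredients. Our bounds assume no particular form for the update. The AdaGrad lower bound of Hazan et al. (2016) concerns a full-matrix algorithm outside our families. Epasto, Mahdian, Mirrokni and Zampetakis (2020) study a related static tradeoff between the accuracy and smoothness of soft-max functions.

**Learning with limited memory.** Schneider and Vodrahalli (2024) show that a learner who sees only the last $w$ losses has average regret of order $1/\sqrt w$. Our window learners also have exact cumulative losses, so they can run Hedge, and that lower bound does not apply. Space lower bounds for experts (Srinivas, Woodruff, Xu and Zhou, 2022; Peng and Rubinstein, 2023) concern memory sublinear in $N$, whereas our learners keep at least $N$ real numbers.

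**Imitating a martingale.** Processes that share some marginals with a martingale without being one are well known in probability; see, for example, Föllmer, Wu and Yor (2000). We need such processes with bounded increments and with all sample paths in a space of constant dimension. Our first construction uses the classical exchangeable pair obtained by flipping one sign (Stein, 1986).

## 2 Problem Setup and Main Results

There are $N\ge2$ experts. In round $t=1,\dots,T$ the learner picks a distribution $x_t$ over the experts and then observes $\ell_t\in[-1,1]^N$. Write $S_t=\sum_{s\le t}\ell_s$ and
$$\mathrm{Regret}_T=\sum_{t=1}^T x_t\cdot\ell_t-\min_i S_T(i).$$
The rank of a loss sequence is the rank of the matrix with columns $\ell_1,\dots,\ell_T$. The learner knows $N$, $T$ and a bound $d$ on the rank. The *histogram* $H_t(i)$ of expert $i$ is the multiset $\{\ell_1(i),\dots,\ell_t(i)\}$.

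In the following definitions, $f_1,\dots,f_T$ are arbitrary measurable functions.

- A **cumulative learner** plays $x_t=f_t(S_{t-1})$. Examples are Follow the Regularized Leader with any predetermined sequence of regularizers, and Follow the Perturbed Leader with any data-independent noise.
- A **marginal learner** plays $x_t=f_t(H_{t-1}(1),\dots,H_{t-1}(N))$. This includes all cumulative learners, Prod with a fixed rate (Cesa-Bianchi, Mansour and Stoltz, 2007), and the dual averaging form of diagonal AdaGrad (Duchi, Hazan and Singer, 2011).
- A **$w$-window learner** plays $x_t=f_t(S_{t-1},\ell_{t-w},\dots,\ell_{t-1})$, where $\ell_s=0$ for $s\le0$. This includes optimistic Follow the Regularized Leader (Rakhlin and Sridharan, 2013) with any predictor based on the last $w$ losses.

The $f_t$ may also be random, independently of the losses. Replacing them by their expectations preserves the expected regret on every fixed sequence, so we take them to be deterministic.

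The last family is defined by the distinctions it makes between experts. A deterministic learner **uses $k$ witnesses** if, after every history $\ell_1,\dots,\ell_{t-1}$ of rank at most $d$, there is a set $Q$ of at most $k$ past rounds such that
$$H_{t-1}(i)=H_{t-1}(i')\ \text{ and }\ \ell_s(i)=\ell_s(i')\text{ for all }s\in Q\quad\Longrightarrow\quad x_t(i)=x_t(i').$$
Both $Q$ and $x_t$ may depend on the entire history. Hedge with any data-dependent learning rate, such as AdaHedge (de Rooij et al., 2014), uses no witnesses. Neither does NormalHedge (Chaudhuri, Freund and Hsu, 2009).

### 2.1 Main Results

Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1.**

(a) *For every marginal learner there is a sequence of rank at most $2$ on which*
$$\mathrm{Regret}_T\ge c\min\{T,\sqrt{T\ln N}\}.$$

(b) *The minimax regret of cumulative learners on sequences of rank at most $2$ is $(1+o(1))\sqrt{2T\ln N}$ as $N\to\infty$ and $T/\ln N\to\infty$.*

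(c) *Some cumulative learner has regret at most $\frac52\sqrt T$ on all sequences of rank at most $1$.*

Our main technical result gives the tradeoff between window length and regret.

**Theorem 2.** *Let $d\ge6$ and $1\le w\le T$. The minimax regret $R$ of $w$-window learners on sequences of rank at most $d$ satisfies*
$$c\min\Big\{T,\ \sqrt{T\ln N},\ T\sqrt{\tfrac dw}\Big\}\ \le\ R\ \le\ C\min\Big\{T,\ \sqrt{T\ln N},\ T\sqrt{\tfrac{d\,\min\{d,\,\ln 2w\}}{w}}\Big\}.$$

The bounds match up to constants for each fixed $d$, and up to $O(\sqrt{\ln 2w})$ for all parameters.

**Theorem 3.** *Let $k\ge0$, $d\ge4k+2$ and $N\ge(3T)^{8k+4}$. For every learner that uses $k$ witnesses there is a sequence of rank at most $d$ on which*
$$\mathrm{Regret}_T\ge c\min\{T,\sqrt{T\ln N}\}.$$
*With $d$ witnesses, regret $O(d\sqrt T)$ is achievable for every $N$.*

For $k$ of order $d$, the condition on $N$ reads $\ln N\gtrsim d\ln T$. This is the range in which the Koren–Livni bound improves on Hedge.

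## 3 Preliminaries

### 3.1 Known Bounds

We use the following published results.

- **(K1)** Hedge is a cumulative learner with regret at most $\sqrt{2T\ln N}$ (Cesa-Bianchi and Lugosi, 2006).
- **(K2)** On sequences of rank at most $d$, there are deterministic algorithms with regret $O(d\sqrt T)$ (Hazan et al., 2016, Theorem 1) and $O(\sqrt{dT\ln 2T})$ (Koren and Livni, 2017).
- **(K3)** If $1\le d\le\min\{T,\log_2N\}$, every learner has regret at least $c\sqrt{dT}$ on some sequence of rank at most $d$ (Hazan et al., 2016, Theorem 2).

The next estimate is standard; see, for example, Orabona and Pál (2015). Appendix A.2 gives a short proof.

**Lemma 4.** *The expected maximum of $N\ge2$ independent sums of $n$ uniform random signs is at least $c\min\{n,\sqrt{n\ln N}\}$.*

### 3.2 Products of Games

Suppose we have $r$ games, each with its own experts, which we call *rows*. An expert in the *product game* is a tuple consisting of one row from each game. Each round is assigned to one game, and a tuple incurs the loss of its row in that game.

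The rank of the product is at most the sum of the ranks. The total loss of the best tuple is the sum of the total losses of the best rows.

## 4 Upper Bounds

The upper bound in Theorem 1(b) is (K1).

**Proof of the upper bound in Theorem 2.** The first term is trivial and the second is (K1). For the third, restart the better algorithm of (K2) every $w$ rounds. Its state can be recomputed from the window. The regret is at most the sum of the regrets on the $\lceil T/w\rceil$ blocks, each of which is $O(\sqrt{dw\min\{d,\ln2w\}})$. ∎

**Proof of the upper bound in Theorem 3.** Let $Q$ index a basis of the past loss vectors. Experts who agree on $Q$ have identical histories. Algorithm 2 of Hazan et al. gives such experts equal weight: it starts from the uniform distribution, and each update minimizes a strictly convex objective that is invariant under exchanging them. ∎

Rank one needs some care, because the learner loses sight of the subspace whenever the cumulative loss returns to zero. We compensate by favoring the *worst* expert while the cumulative losses are close together.

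**Proof of Theorem 1(c).** Define $\phi$ on $[0,\infty)$ by $\phi(0)=0$ and $\phi'(v)=\max\{1-v/\sqrt T,-1\}$. In round $t$, let $v=\frac12(\max S_{t-1}-\min S_{t-1})$. Put weight $(1+\phi'(v))/2$ on an expert with the largest cumulative loss, and the rest on one with the smallest.

Write $\ell_t=\alpha_tu$. Let $\bar u$ and $\rho$ be the midpoint and half-length of $[\min u,\max u]$. If $\rho=0$ the regret is zero. Otherwise set
$$q_t=\alpha_t\rho\in[-1,1],\qquad s_t=q_1+\dots+q_t,\qquad \theta_t=(x_t\cdot u-\bar u)/\rho\in[-1,1].$$
Then $\mathrm{Regret}_T=\sum_t\theta_tq_t+|s_T|$. When $s_{t-1}\ne0$, the learner's choice gives $\theta_t=\operatorname{sign}(s_{t-1})\,\phi'(|s_{t-1}|)$.

The function $\phi(|s|)+s^2/(2\sqrt T)$ is convex, with subdifferential $[-1,1]$ at zero. Hence in every round, including those with $s_{t-1}=0$,
$$\theta_tq_t\le\phi(|s_t|)-\phi(|s_{t-1}|)+\frac{q_t^2}{2\sqrt T}.$$
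Sum over $t$ and use $\phi(v)+v\le2\sqrt T$. ∎

## 5 Lower Bounds

### 5.1 Marginal Learners

Given integers $y_0,y_1$ with $|y_0-y_1|=1$, extend them by $y_{n+2}=y_n$ and define
$$\lambda_n=ny_n-(n-1)y_{n-1}=y_{n-1}+n(y_n-y_{n-1}),\qquad n\ge1. \tag{1}$$
We call $\lambda$ the *zigzag* of $(y_0,y_1)$. For example,
$$(0,1)\mapsto 1,-1,3,-3,5,\dots\qquad\text{and}\qquad(2,1)\mapsto1,3,-1,5,-3,\dots$$
These two sequences have the same histogram at all odd times, although their long-run averages differ.

**Lemma 5.** *All zigzags lie in the span of the two sequences $1$ and $(-1)^n(2n-1)$. The first $n$ terms of a zigzag sum to $ny_n$, and their multiset depends only on $n$ and $y_n$.*

*Proof.* We have $\lambda_n=\frac{y_0+y_1}2+(-1)^n(2n-1)\frac{y_0-y_1}2$, and the sum telescopes. We claim that the first $n$ terms form the $n$-term arithmetic progression with difference $2$ and center $y_n$. Indeed, by (1), the term $\lambda_n=y_{n-1}\pm n$ extends the previous progression at one end and moves its center to $y_{n-1}\pm1=y_n$. ∎

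**Proof of Theorem 1(a).** Independently for each expert, draw uniform signs $\epsilon_1,\dots,\epsilon_{2T}$ and set
$$y_0=\tfrac12\sum_{j=1}^{2T}\epsilon_j,\qquad y_1=y_0-\epsilon_1.$$
The expert's loss in round $t$ is $\lambda_t/(2T)$, which lies in $[-1,1]$ because $|y_{t-1}|\le T$. The rank is at most two by Lemma 5.

Flipping $\epsilon_1$ exchanges $y_0$ and $y_1$, and $\mathbb E[\epsilon_1\mid y_0]=y_0/T$ by symmetry. Thus $\mathbb E[y_t-y_{t-1}\mid y_{t-1}]=-y_{t-1}/T$ for every $t$, and (1) gives
$$\mathbb E[\lambda_t\mid y_{t-1}]=(1-t/T)\,y_{t-1}.$$

Let $m=-\mathbb E\min_i y_t(i)$, which does not depend on $t$. By Lemma 5, $x_t$ is a function of $(y_{t-1}(i))_{i\le N}$. Since the experts are independent,
$$\mathbb E\sum_t x_t\cdot\ell_t\ \ge\ -\frac m{2T}\sum_{t=1}^T\Big(1-\frac tT\Big)\ \ge\ -\frac m4.$$
On the other hand $S_T(i)=y_T(i)/2$, so the best expert has expected loss $-m/2$. The expected regret is at least $m/4$, and Lemma 4 finishes the proof. ∎

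The sharp constant in Theorem 1(b) comes from a Gaussian variant of this construction, given in Appendix A.1.

### 5.2 Learners with Witnesses

Randomness hides nothing from a learner that sees the whole history. We therefore use a deterministic collection of zigzags in which every group of tied rows is bad on average.

**Lemma 6.** *Let $1\le h\le m$ be integers. There is a multiset of at most $8m^2e^{h^2/m}$ zigzags with the following properties for every $1\le n\le m$.*

1. *All of them have $|\lambda_n|\le3m$, and some have $y_n=0$.*
2. *Among those with any given value of $y_{n-1}$, the average of $\lambda_n$ is at least $nh/(3m)$.*

*Proof.* Set $K_0=1$ and
$$K_y=\lceil(1+h/m)K_{y-1}\rceil\quad(1\le y\le h),\qquad K_y=K_h\quad(h<y<2m).$$
Put $K_{-1}=K_{2m}=0$. For $0\le y<2m$, take $K_y$ copies of each of the zigzags of $(y,y+1)$ and $(y+1,y)$. Since $K_h\le(h+1)e^{h^2/m}$, there are at most $8m^2e^{h^2/m}$ in total. The first property is immediate.

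Among the zigzags with $y_{n-1}=y$, exactly $K_y$ move up and $K_{y-1}$ move down. Their average $\lambda_n$ is therefore
$$y+n\,\frac{K_y-K_{y-1}}{K_y+K_{y-1}}.$$
For $y\le h$, the fraction is at least $h/(3m)$. For $h<y<2m$, the average is $y>h$. For $y=2m$, it is $2m-n\ge h$. ∎

**Proof of the lower bound in Theorem 3.** We may assume $k\le T-1$, since there are never more past rounds than that. Set
$$r=2k+1,\qquad m=\Big\lceil\frac T{k+1}\Big\rceil,\qquad h=\min\Big\{m,\Big\lfloor\sqrt{\frac{m\ln N}{2r}}\Big\rfloor\Big\}.$$
Then $T\le rm\le4T$ and $h\ge1$.

Take the product of $r$ copies of the game in Lemma 6, with losses $\lambda_n/(3m)$. The number of tuples is at most
$$(8m^2)^re^{rh^2/m}\le(3T)^{2r}\sqrt N\le N.$$
Give all remaining experts loss $1$ in every round. The span in Lemma 5 contains the constant sequence, so the rank is at most $2r\le d$.

Before each round, at most $k$ games have been played $m$ times, and at most $k$ games contain a round of the witness set $Q$. Choose a game of neither kind and play its next column, say its $n$-th.

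Group the tuples by their rows in all other games and by the value of $y_{n-1}$ in the chosen game. Tuples in one group agree on $Q$ and, by Lemma 5, have the same histogram. They therefore receive equal weights. By Lemma 6, the learner's loss in this round is at least $nh/(9m^2)$.

Suppose game $j$ is played $n_j$ times in total. The learner loses at least
$$\sum_{j=1}^r\frac{h\,n_j^2}{18m^2}\ \ge\ \frac{hT^2}{18rm^2}\ \ge\ \frac{rh}{288}.$$
Each game has a row with total loss zero, so this is also a lower bound on the regret. Finally, $rh\ge\min\{T,\sqrt{(T\ln N)/8}\}$. ∎

### 5.3 Window Learners

Inserting $w$ zero losses between the rounds of Section 5.1 defeats the window, but gives only $\min\{T/w,\sqrt{(T\ln N)/w}\}$. To recover the missing factor $\sqrt w$, we will replace each step by a random walk that travels distance about $\sqrt w$ in the same direction.

During this walk the learner sees the direction up to sign. It is therefore no longer enough for the step to have conditional mean zero. We need its conditional distribution to be symmetric. The following graph provides such steps.

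**Lemma 7.** *For all integers $B,D\ge1$ there is a finite directed graph, with loops allowed, and a height $z(v)\ge0$ at each vertex, with the following properties.*

1. *Each vertex has exactly two outgoing arcs. The arcs are partitioned into directed cycles of length at most $3$, and heights on the same cycle differ by at most $2B$.*
2. *Let $\mu(v)$ be the average height increment of the two arcs leaving $v$. Then $\mu(v)=\pm\frac12$. Moreover, $\mu(v)=\frac12$ if $v$ lies on a 3-cycle or if $z(v)<DB^2$.*
3. *All heights are at most $(2D+4)B^2$. At least a $2^{-D-1}$ fraction of the vertices have height at most $2B^2$.*

*Proof.* During the construction, call a vertex *open with speed $u$* if it has exactly one outgoing arc and that arc has increment $-u$. Start with a vertex of height $0$ carrying a loop, which is open with speed $0$. An open vertex $v$ with speed $u$ can be closed in three ways.

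- *Accelerate.* Add a vertex at height $z(v)+u+1$ and join it to $v$ by a 2-cycle. Then $\mu(v)=\frac12$, and the new vertex is open with speed $u+1$.
- *Split*, if $u=2B-1$. Add $v'$ at height $z(v)+2B$, add $v''$ at height $z(v)+B$, and add the cycle $v\to v'\to v''\to v$. Then $\mu(v)=\frac12$, and both new vertices are open with speed $B$.
- *Brake.* If $u\ge2$, add a vertex at height $z(v)+u-1$ and join it to $v$ by a 2-cycle. The new vertex is open with speed $u-1$. If $u=1$, add a loop at $v$. In both cases $\mu(v)=-\frac12$.

Generation $0$ is the path of $2B$ vertices obtained by accelerating from speed $0$ to speed $2B-1$. Splitting its last vertex starts two paths of generation $1$. For $1\le g<D$, each path of generation $g$ accelerates from $B$ to $2B-1$, and then splits to start two paths of generation $g+1$. Each path of generation $D$ accelerates once and then brakes until it ends in a loop. This gives property 1.

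Generation $0$ has heights at most $2B^2-B$, and generation $1$ starts at heights in $[2B^2,3B^2]$. For $1\le g<D$, the start of a path of generation $g+1$ is higher than the start of its parent by a sum of $B$ numbers in $[B,2B]$. Generation $D$ therefore starts at heights between $DB^2$ and $(2D+1)B^2$. It then climbs a further $(B+1)(B+2)/2\le3B^2$.

Braking occurs only in generation $D$, and never at the first vertex of a path. This gives property 2. The number of vertices is $2^DB+2^D(B+2)\le2^{D+2}B$, of which $2B$ are in generation $0$. This gives property 3. ∎

We now turn the graph into a random game. Fix integers $512\le D\le M$ and put $B=\lceil\sqrt{M/D}\rceil$, so that
$$M\le DB^2\le4M. \tag{2}$$
The game has $4^D$ independent rows. Row $i$ picks a uniformly random arc $(v_0^i,v_1^i)$ and follows the cycle containing it, producing a periodic sequence $v_0^i,v_1^i,v_2^i,\dots$. Define vectors indexed by the rows:
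$$z_n(i)=z(v_n^i),\qquad\mu_n(i)=\mu(v_n^i),$$
$$g_n=z_n-z_{n-1}-\mu_{n-1},\qquad p_n=n\mu_{n-1}+z_{n-1}.$$
We call $g_n$ the *gamble* and $p_n$ the *toll*. They satisfy
$$ng_n+p_n=nz_n-(n-1)z_{n-1}. \tag{3}$$

**Lemma 8.** *The following hold, for $1\le n\le M$.*

1. *For every outcome, all the vectors $g_n,p_n$ lie in one subspace of dimension at most $6$.*
2. *$\|g_n\|_\infty\le2B$. Conditionally on $(v_{n-1}^i)_i$, the vectors $g_n$ and $-g_n$ have the same distribution.*
3. *Every coordinate of $p_n$ lies in $[n/2,\,9M]$.*
4. *$\mathbb E\min_i z_0(i)\le3B^2$.*

*Proof.* (1) Each sequence $n\mapsto z_n(i)$ is 2-periodic or 3-periodic. Such sequences span a space of dimension $2+3-1=4$, so the vectors $z_n$ span at most four dimensions. Since $\mu$ is constant on 3-cycles, each sequence $n\mapsto\mu_n(i)$ is 2-periodic. This adds at most two dimensions.

(2) Moving one step along the cycles permutes the arcs, so $(v_{n-1}^i,v_n^i)$ is a uniform arc. Given its tail, it is equally likely to be either outgoing arc. Thus $g_n(i)$ is a uniform sign times half the difference of their increments, independently over $i$.

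(3) If $\mu_{n-1}(i)=\frac12$, then $p_n(i)\ge n/2$. Otherwise $z_{n-1}(i)\ge DB^2\ge n$, which gives the same bound. By (2), $p_n(i)\le M/2+(2D+4)B^2\le9M$.

(4) The probability that no row starts at height at most $2B^2$ is at most $\exp(-4^D2^{-D-1})\le1/(2D+4)$. All heights are at most $(2D+4)B^2$. ∎

Every row pays a toll of at least $n/2$ at stage $n$, and the gamble looks fair. Yet by (3), a row of small height wins back almost all its tolls through its gambles.

**Proof of the lower bound in Theorem 2.** Set
$$r=\Big\lfloor\frac d6\Big\rfloor,\qquad a=\Big\lceil\sqrt{\frac wr}\,\Big\rceil,\qquad M=\Big\lfloor\frac T{14ra^2}\Big\rfloor,\qquad D=\min\Big\{M,\Big\lfloor\frac{\log_4N}r\Big\rfloor\Big\}.$$

If $D<512$, then $\ln N\le Cd$ or $T\le C\max\{d,w\}$. In either case the minimum in the claimed lower bound is $O(\sqrt{T\min\{d,T,\log_2N\}})$, and the claim follows from (K3). Assume from now on that $D\ge512$.

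*The loss sequence.* Take the product of $r$ independent copies of the game above. It has $4^{Dr}\le N$ experts, and we duplicate experts to reach $N$. Play proceeds in stages $n=1,\dots,M$. In stage $n$, each of the $r$ games in turn does the following with its own $g_n$ and $p_n$.

- *Gamble rounds.* Draw a fresh simple random walk with steps $\omega_1,\omega_2,\dots$, stopped when it reaches $\pm a$. Let $\tau a$ be its endpoint, where $\tau=\pm1$. For each step $s$ of the stopped walk, play the loss
$$\omega_s\,\frac{n\,\tau g_n}{2MB}.$$
- *Toll rounds.* Play the loss $p_n/(10MB)$ for $5a$ rounds.

After all $r$ games have moved, the stage ends with $w$ rounds of zero loss. Truncate the whole sequence at $T$ rounds, or pad it with zeros if it is shorter.

By Lemma 8, the losses lie in $[-1,1]$ and have rank at most $6r\le d$. Put $\kappa=a/(2MB)$. A game's gamble rounds in stage $n$ sum to $\kappa ng_n$, and its toll rounds sum to $\kappa p_n$. By (3),
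$$\text{its cumulative loss vector after stage }n\text{ is }\kappa nz_n. \tag{4}$$

*The learner gains nothing from the gambles.* Fix a stage $n$ and a game $j$, and let $\omega$ be the corresponding sequence of steps. Let $\mathcal F$ be generated by the arcs chosen in all other games, all earlier random walks, and the vertices $(v_{n-1}^i)_i$ of game $j$.

Given $\mathcal F$ and $\omega$, the law of $g_n$ is symmetric and does not depend on $\omega$. Hence the conditional law of $\tau g_n$ does not depend on $\omega$ either. It follows that $\omega$ is independent of the pair $(\mathcal F,\tau g_n)$.

Consider step $s$ of this walk. The following are all determined by $\mathcal F$, $\tau g_n$ and $\omega_1,\dots,\omega_{s-1}$:

- whether the step is played, and its round number $t$;
- the cumulative loss $S_{t-1}$, by (4);
- the last $w$ losses, since $w$ zero rounds separate consecutive stages.

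They therefore determine $x_t$. The sign $\omega_s$ is independent of them, so this step contributes zero to the learner's expected loss. Only steps $s\le T$ can be played, so summing over $n$, $j$ and $s$ shows that all gamble rounds together contribute zero.

*The learner pays the tolls.* Each walk has expected duration $a^2$. The expected length of the untruncated sequence is thus
$$M\big(r(a^2+5a)+w\big)\le7ra^2M\le T/2.$$
With probability at least $\frac12$, all stages are completed by round $T$. Tolls are nonnegative, so Lemma 8(3) gives
$$\mathbb E\sum_t x_t\cdot\ell_t\ \ge\ \frac12\,r\kappa\sum_{n=1}^M\frac n2\ \ge\ \frac{r\kappa M^2}8. \tag{5}$$

*The best expert pays little.* The height of row $i$ never exceeds $z_0(i)+2B$. During a gamble, its cumulative loss exceeds its value at the start of the stage by at most $a=2\kappa MB$. During a toll, its cumulative loss increases to the value in (4). So at every time, its cumulative loss is at most $\kappa M(z_0(i)+4B)$. By Lemma 8(4) and (2),
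$$\mathbb E\min_iS_T(i)\ \le\ 7r\kappa MB^2\ \le\ \frac{28\,r\kappa M^2}D\ \le\ \frac{r\kappa M^2}{16}. \tag{6}$$

*Conclusion.* Subtract (6) from (5) and use $B\le2\sqrt{M/D}$:
$$\mathbb E\,\mathrm{Regret}_T\ \ge\ \frac{raM}{32B}\ \ge\ \frac{ra\sqrt{MD}}{64}\ \ge\ \frac1{64}\min\Big\{\frac T{28a},\ \sqrt{\frac{T\log_4N}{56}}\Big\}.$$
Since $r\ge d/12$ and $a\le2\max\{1,\sqrt{w/r}\}$, we have $T/a\ge c\min\{T,T\sqrt{d/w}\}$. Some sequence in the support has at least the expected regret, which proves the theorem. ∎

## 6 Discussion and Open Problems

On i.i.d. data, cumulative losses carry enough information to exploit low rank. Against an adversary they do not, and adding histograms or a short window does not help. It matters which rounds are kept: $d$ well-chosen rounds suffice to tell the experts apart, while the most recent $o(T)$ rounds do not suffice for regret $O(\sqrt T)$.

Theorem 1 identifies the exact rank at which cumulative learners fail. We do not know the corresponding rank for the full tradeoff in Theorem 2.

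**Open Problem 1.** What is the minimax regret of $w$-window learners at ranks $2\le d\le5$?

Our families also omit learners that keep several weighted sums of the past, such as exponentially discounted losses.

**Open Problem 2.** Suppose that in each round the learner sees $k$ linear combinations of the past loss vectors, with deterministic coefficients fixed before the game. How large must $k$ be for sublinear regret independent of $N$ at rank $d$?

## A Technical Proofs

### A.1 Proof of the Lower Bound in Theorem 1(b)

Fix $\delta\in(0,1)$ and let $t_0=\lceil\delta^2T\rceil$. Independently for each expert, draw a standard Gaussian $G$ and an independent uniform sign $\sigma$. Set
$$Y_t=\begin{cases}tG/\sqrt{t_0},&0\le t\le t_0,\\[2pt] \sqrt t\,G+(-1)^t\sigma/2,&t>t_0,\end{cases}\qquad \ell_t=\frac{Y_t-Y_{t-1}}{1+\delta}.$$
The rank is at most two. With $\Gamma=\max_i|G(i)|$, we have $\|Y_t-Y_{t-1}\|_\infty\le1+\Gamma/\sqrt{t_0}$. The losses therefore lie in $[-1,1]$ on the event $\mathcal E=\{\Gamma\le\delta\sqrt{t_0}\}$.

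We first bound the expected regret without restricting to $\mathcal E$, extending each $f_t$ measurably to all of $\mathbb R^N$. We use the standard facts that $\mathbb E\max_iG(i)$ and $\mathbb E\Gamma$ are both $(1+o(1))\sqrt{2\ln N}$, and that $\mathbb E\Gamma^3=O(\ln^{3/2}N)$.

The first $t_0+1$ rounds satisfy
$$\sum_{t\le t_0+1}x_t\cdot(Y_t-Y_{t-1})\ \ge\ -\sqrt{t_0+1}\;\Gamma-1.$$

Now let $t>t_0$ and consider one expert. Put $s=(-1)^t\sigma$, $u=Y_t/(2t)$ and $\beta=\sqrt{1+1/t}-1$. Bayes' rule gives $\mathbb E[s\mid Y_t]=\tanh u$. Since $Y_{t+1}-Y_t=\beta(Y_t-s/2)-s$,
$$\mathbb E[Y_{t+1}-Y_t\mid Y_t]=2t\beta u-(1+\beta/2)\tanh u.$$
We have $0\le\frac1{2t}-\beta\le\frac1{8t^2}$, $|u-\tanh u|\le|u|^3/3$ and $|u|\le(\Gamma+1)/(2\sqrt t)$. Hence
$$\big|\mathbb E[Y_{t+1}-Y_t\mid Y_t]\big|\ \le\ \frac{|u|}{2t}+\frac{|u|^3}3\ \le\ \frac{(\Gamma+1)^3}{2t^{3/2}}.$$
The experts are independent, and $x_{t+1}$ is a function of the vector $Y_t$. Summing over $t_0<t<T$ gives
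$$\mathbb E\sum_{t_0<t<T}x_{t+1}\cdot(Y_{t+1}-Y_t)\ \ge\ -\frac{\mathbb E(\Gamma+1)^3}{\sqrt{t_0}}\ =\ -o(\sqrt{T\ln N}),$$
because $\ln N=o(T)$. Also $\mathbb E\min_iY_T(i)\le-(1-o(1))\sqrt{2T\ln N}$. Together,
$$\mathbb E\,\mathrm{Regret}_T\ \ge\ \frac{1-\delta-o(1)}{1+\delta}\sqrt{2T\ln N}.$$

Finally, $|\mathrm{Regret}_T|\le2T(1+\Gamma)$ and $\Pr(\mathcal E^c)\le2Ne^{-\delta^4T/2}$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $o(1)$ to the expectation. Some outcome in $\mathcal E$ therefore attains the displayed bound. Letting $\delta\to0$ completes the proof. ∎

### A.2 Proof of Lemma 4

Let $W_1,\dots,W_N$ be the sums. By symmetry,
$$\mathbb E\max_iW_i=\tfrac12\,\mathbb E\big(\max_iW_i-\min_iW_i\big).$$
This is at least $\frac12\mathbb E|W_1-W_2|\ge c\sqrt n$, which settles $N\le16$.

For $N>16$, let $q=\min\{n,\lfloor\log_{16}(N-1)\rfloor\}$. Split each sum into $q$ blocks of length at least $n/(2q)$. By the Paley–Zygmund inequality, a block sum is at least half the square root of its length with probability at least $3/32>1/16$. Thus
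$$\Pr\big(W_i\ge\sqrt{nq/8}\big)\ge16^{-q}\ge\frac1{N-1}.$$
With probability at least $(1-1/e)/2$, one of $W_2,\dots,W_N$ is this large while $W_1\le0$. The claim follows. ∎
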